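# Near-optimal computation of the graph entropy and of traces of M-matrices and their inverses via median probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of matrix-vector products needed to approximate the trace of a symmetric matrix to relative accuracy $\epsilon$. For general positive semidefinite matrices it is of order $1/\epsilon$, the cost of Hutch++. We prove that the exponent drops to $2/3$ for $M$-matrices and for their inverses, and hence for Bernstein and Cauchy–Stieltjes functions of $M$-matrices. For $M$-matrices, $O(\epsilon^{-2/3})$ products suffice, whatever the size and the sparsity pattern. For inverses the same holds up to logarithmic factors. Again up to logarithmic factors, $\epsilon^{-2/3}$ products with the Laplacian give the von Neumann entropy of any weighted graph to absolute accuracy $\epsilon$, all inner iterations included. Lower bounds for adaptive randomized algorithms show that the exponent is optimal in each case. The basic tool is probing with three random colorings, followed by a median in every row.

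## 1. Introduction

The von Neumann entropy of a weighted undirected graph with Laplacian $\mathcal L$ is
$$S(\rho)=-\operatorname{tr}(\rho\log\rho),\qquad \rho=\mathcal L/\operatorname{tr}(\mathcal L);$$
see [6]. Like the log-determinant and the trace of the inverse, it is the trace of a matrix that is too expensive to form but can be multiplied by vectors.

Two families of methods are in common use. Stochastic estimators work for every positive semidefinite matrix. For relative accuracy $\epsilon$, Hutchinson's method [15] takes $O(\epsilon^{-2})$ products. Hutch++ and its descendants [22, 24, 9] take $O(\epsilon^{-1})$, which is optimal for that class. Probing methods [13, 12] use a distance-$d$ coloring of the graph, and they can be much faster if few colors are needed.

Benzi, Rinelli and Simunec [4] compared the two families for the graph entropy. They found that neither is satisfactory when high accuracy is required on a small-world graph: the colorings have too many colors, and the low-rank step of Hutch++ gains little. The recent global Lanczos method [26] likewise relies on slowly growing neighborhoods. It was also observed in [4] that $-\rho\log\rho$ essentially inherits the sign pattern of the $M$-matrix $\rho$, so that probing underestimates the entropy.

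In this paper we show that this sign pattern changes the complexity of the problem, with no assumption on the graph. Table 1 collects the results. The notation $\widetilde O$ hides a fixed power of $\log(n/\epsilon)$, where $n$ is the matrix size.

**Table 1.** Number of products needed for accuracy $\epsilon$. The accuracy is absolute in the last row and relative in the others. The first upper bound is that of Hutch++.

| Problem | Upper bound | Order of lower bound |
|---|---|---|
| Trace, positive semidefinite with nonnegative entries | $O(\epsilon^{-1})$ | $\epsilon^{-1}$ |
| Trace, diagonally dominant with nonnegative diagonal | $O(\epsilon^{-2/3})$ | $\epsilon^{-2/3}$ |
| Trace, symmetric $M$-matrix | $O(\epsilon^{-2/3})$ | $\epsilon^{-2/3}/\log^{1/3}(1/\epsilon)$ |
| Trace, inverse of a symmetric $M$-matrix | $\widetilde O(\epsilon^{-2/3})$ | $\epsilon^{-2/3}/\log^{1/3}(1/\epsilon)$ |
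| Graph entropy, from products with $\rho$ | $\widetilde O(\epsilon^{-2/3})$ | $\epsilon^{-2/3}/\log^{1/3}(1/\epsilon)$ |

To our knowledge, no exponent below $1$ was known in this model for any of the last four problems.

In Section 3 we introduce *median probing*. In each row, this estimator is a CountSketch [7], and the variance reduction given by the median of three for a single coordinate is due to Larsen, Pagh and Tětek [18]. For a trace, however, all rows share the same random vectors. We prove that their errors nevertheless add up as if they were uncorrelated. Unlike methods that recover a sparse approximation of the matrix [23], the estimator never locates the large entries, and its bound has no factor $\log n$.

In Section 4 we treat inverse $M$-matrices, whose off-diagonal entries can far outweigh the diagonal. We split the trace into traces of small nonnegative matrices, one for each scale of the spectrum. In Section 5 we interpolate between $\rho$ and its diagonal, and show that the singularity of $x\log x$ then costs only logarithmic factors. Both are multilevel estimators, in the spirit of [11, 14].

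The closest results for graphs concern the number of spanning trees. The algorithms in [19, 21, 20] beat the Monte Carlo rate for the log-determinant of a Laplacian by using $\ell_1$ bounds on potentials or flows. They need explicit access to the edges, which our methods do not.

The remaining sections are arranged as follows. Section 2 describes the model and the facts on $M$-matrices that we use, Section 6 proves the lower bounds, and Section 7 lists what is left open.

## 2. Properties of $M$-matrices and of the entropy function

We write $X\ge0$ for entrywise nonnegativity, $X\succeq0$ for positive semidefiniteness, and $\mathbf 1$ for the vector of all ones. The spectral norm, the Frobenius norm and the largest absolute row sum are $\|X\|_2$, $\|X\|_F$ and $\|X\|_\infty$. We also put
$$\|X\|_{\ell_1}=\sum_{i,j}|X_{ij}|.$$
Throughout, $n\ge2$ and $0<\epsilon\le1/2$.

An algorithm accesses a matrix through products with real vectors, which it may choose randomly and adaptively. Arithmetic is exact. An algorithm *has accuracy* $\epsilon$ on a class of matrices if, for every matrix in the class, its error is at most $\epsilon$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ independent runs has failure probability at most $\delta$.

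Recall that Hutchinson's estimator with $m$ random sign vectors is unbiased and has variance at most $2\|B\|_F^2/m$.

### 2.1. Sign patterns

A *symmetric $M$-matrix* is a positive semidefinite matrix with nonpositive off-diagonal entries. If it is nonsingular, its inverse is entrywise nonnegative [5, Chapter 6].

**Lemma 2.1.** *If $B$ is a symmetric $M$-matrix, or is diagonally dominant with nonnegative diagonal, then $\|B\|_{\ell_1}\le2\operatorname{tr}(B)$.*

*Proof.* In the first case, $0\le\mathbf 1^TB\mathbf 1=\operatorname{tr}(B)-\sum_{i\ne j}|B_{ij}|$. In the second, add the inequalities that define diagonal dominance. ∎

The following closure properties are known; see [2]. A Bernstein function has the form
$$g(x)=a+bx+\int_0^\infty(1-e^{-tx})\,d\nu(t),\qquad a,b\ge0,\quad\nu\ge0.$$
If $A$ is a symmetric $M$-matrix, then $e^{-tA}\ge0$, so $g(A)$ is again a symmetric $M$-matrix. Examples are $\log(1+x)$ and $x^\alpha$ with $0<\alpha\le1$.

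If $h(x)=\int_0^\infty(x+t)^{-1}d\nu(t)$ is a Cauchy–Stieltjes function with a nonzero positive measure, then $1/h$ is a Bernstein function [27, Theorem 7.3]. So for nonsingular $A$, the matrix $h(A)$ is the inverse of a symmetric $M$-matrix. This covers $A^{-\alpha}$ for $0<\alpha\le1$.

For the entropy we use a Taylor expansion, as in [4, Section 3.1]:
$$F(x):=x-x\log x=1-\sum_{j\ge2}\frac{(1-x)^j}{j(j-1)},\qquad 0\le x\le1.\tag{2.1}$$
If $\rho$ is a symmetric $M$-matrix with unit trace, then $I-\rho\ge0$. Hence $F(\rho)$ is a symmetric $M$-matrix, and its trace is $1+S(\rho)$.

### 2.2. Chebyshev iteration

We use the classical convergence bound in the following form. Let $P$ and $C$ be positive definite, with $\alpha P\preceq C\preceq\beta P$ for known $\alpha,\beta>0$. For $0<\eta<1$ there is a polynomial $\pi$ of degree $O(\sqrt{\beta/\alpha}\,\log(2/\eta))$ such that $|1-x\pi(x)|\le\eta$ on $[\alpha,\beta]$. The matrix $Z=\pi(P^{-1}C)P^{-1}$ is then symmetric, and
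$$(1-\eta)C^{-1}\preceq Z\preceq(1+\eta)C^{-1}.\tag{2.2}$$
Applying $Z$ takes $\deg\pi$ products with $C$. Since $Z$ does not depend on the right-hand side, inexact solves amount to replacing a matrix by a fixed nearby one.

## 3. Trace estimation by median probing

### 3.1. The basic estimator

In Algorithm 1 the colors are drawn at random, with no reference to a graph. The default choice is $q=2$, which uses three colorings.

> **Algorithm 1** (Median probing).
>
> *Input:* $B\in\mathbb R^{n\times n}$ and integers $s\ge1$, $q\ge2$.
>
> 1. For $a=1,\dots,2q-1$ and $i=1,\dots,n$, draw a color $c_a(i)\in\{1,\dots,s\}$ and a sign $\sigma_a(i)$, all uniform and independent.
> 2. Multiply $B$ by the $(2q-1)s$ vectors $\mathbf v_{a,\ell}=\sum_{i:\,c_a(i)=\ell}\sigma_a(i)\mathbf e_i$.
> 3. Put $y_{a,i}=\sigma_a(i)\,[B\mathbf v_{a,c_a(i)}]_i$.
> 4. Return $\mathcal M(B)=\sum_{i=1}^n\operatorname{median}_a\,y_{a,i}$.

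With a mean in step 4, this would be stochastic probing, whose variance for random colorings is proportional to $1/s$. The median raises the order.

**Theorem 3.1.** *Let $B$ be any real square matrix and let $p=2/q$. Then $\mathbb E\,\mathcal M(B)=\operatorname{tr}(B)$ and*
$$\operatorname{Var}\mathcal M(B)\le\frac{q+1}{s^q}\binom{2q-1}{q}\sum_{i=1}^n\Big(\sum_{j\ne i}|B_{ij}|^p\Big)^{q}.\tag{3.1}$$
*In particular, with three colorings,*
$$\operatorname{Var}\mathcal M(B)\le\frac9{s^2}\sum_{i=1}^n\Big(\sum_{j\ne i}|B_{ij}|\Big)^2.\tag{3.2}$$

*Proof.* Let $\chi_a(i,j)$ be the indicator of $c_a(i)=c_a(j)$, and let $\tau_1,\dots,\tau_n$ be additional independent uniform signs. Replacing every $\sigma_a(i)$ by $\tau_i\sigma_a(i)$ does not change the law of the estimator. We make this replacement and condition on all the $c_a$ and $\sigma_a$.

The median commutes with translations and with a change of sign. Therefore
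$$\mathcal M(B)-\operatorname{tr}(B)=\sum_i\tau_i\,g_i(\tau),\qquad g_i(\tau)=\operatorname{median}_a\sum_{j\ne i}\chi_a(i,j)\sigma_a(i)\sigma_a(j)B_{ij}\tau_j .$$
The function $g_i$ does not depend on $\tau_i$, so each term has mean zero.

Let $\partial_jg=\frac12(g|_{\tau_j=1}-g|_{\tau_j=-1})$. For $i\ne j$ we can write $g_i=\alpha+\tau_j\partial_jg_i$ and $g_j=\beta+\tau_i\partial_ig_j$, where the four coefficients depend on neither $\tau_i$ nor $\tau_j$. Hence
$$\mathbb E_\tau[\tau_i\tau_jg_ig_j]=\mathbb E_\tau[\partial_jg_i\,\partial_ig_j].$$
Using $2xy\le x^2+y^2$, we obtain
$$\mathbb E_\tau\Big(\sum_i\tau_ig_i\Big)^2\le\sum_i\mathbb E_\tau\Big[g_i^2+\sum_{j\ne i}(\partial_jg_i)^2\Big].\tag{3.3}$$
This is the usual second moment bound for a divergence on the discrete cube; compare [25].

Fix $i$. Put
$$Y_a=\sum_{j\ne i}\chi_a(i,j)|B_{ij}|^p,\qquad Y=\operatorname{median}_aY_a .$$
Since $p\le1$, the $a$-th sum in the definition of $g_i$ has modulus at most $Y_a^{1/p}$ for every $\tau$. At least $q$ of these sums have modulus at least $|g_i|$. It follows that $|g_i|^p\le Y$ for every $\tau$, and so also $|\partial_jg_i|^p\le Y$.

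The median is $1$-Lipschitz in the maximum norm, which gives a second bound, $|\partial_jg_i|\le|B_{ij}|\max_a\chi_a(i,j)$. As $pq=2$, the two bounds combine to give
$$(\partial_jg_i)^2\le Y^{q-1}\sum_a\chi_a(i,j)|B_{ij}|^p .$$
The bracket in (3.3) is therefore at most $Y^q+Y^{q-1}\sum_aY_a$.

Let $e_q$ be the elementary symmetric polynomial of degree $q$ in $Y_1,\dots,Y_{2q-1}$. At least $q$ of the $Y_a$ are at least $Y$, so $Y^q\le e_q$. Similarly, $Y^{q-1}\le e_{q-1}(Y_b:b\ne a)$ for every $a$. Multiplying by $Y_a$ and summing over $a$ gives $Y^{q-1}\sum_aY_a\le q\,e_q$. Thus the bracket is at most $(q+1)e_q$.

Finally, the $Y_a$ are independent, each with mean $s^{-1}\sum_{j\ne i}|B_{ij}|^p$. Taking the expectation of $e_q$ proves (3.1). ∎

**Remark 3.2.** Suppose that $|B_{ij}|=O((1+\mathrm d(i,j))^{-\alpha})$ on a graph whose balls of radius $r\ge1$ have $O(r^{\kappa})$ nodes. The inner sums in (3.1) are then bounded whenever $q<2\alpha/\kappa$, and the error is $O(\sqrt n\,s^{-q/2})$. Algorithm 1 thus exploits decay without knowing the graph.

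### 3.2. The rate for $M$-matrices

A few large rows may dominate (3.2). We detect them with the Cauchy sketch of Indyk [16] and treat them exactly.

> **Algorithm 2** (Median probing with removal of large rows).
>
> *Input:* $B\in\mathbb R^{n\times n}$ and an integer $s\ge1$.
>
> 1. Draw $\mathbf x_1,\dots,\mathbf x_5$ with independent standard Cauchy entries, and put $w_i=\operatorname{median}_k|[B\mathbf x_k]_i|$.
> 2. Let $\mathcal H$ consist of the $\min(s,n)$ indices with the largest $w_i$. Compute $B_{ii}$ from $B\mathbf e_i$ for $i\in\mathcal H$.
> 3. Apply Algorithm 1 with $q=2$ to the principal submatrix on the remaining indices, and add $\sum_{i\in\mathcal H}B_{ii}$.

**Theorem 3.3.** *For every real square matrix $B$, Algorithm 2 uses at most $4s+5$ products and returns an unbiased estimate of $\operatorname{tr}(B)$ with variance at most*
$$54\,s^{-3}\,\|B\|_{\ell_1}^2 .$$

*Proof.* Let $r_i=\sum_j|B_{ij}|$. Zero rows contribute nothing below, and we disregard them. By the stability of the Cauchy law, $w_i=r_i\xi_i$, where $\xi_i$ is distributed as the median $\xi$ of the moduli of five independent Cauchy variables. We have $\mathbb P(\xi>t)\le10\,(2/(\pi t))^3$, and so
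$$\mathbb E\,\xi^2\le\frac94+20\Big(\frac2\pi\Big)^3\int_{3/2}^\infty\frac{dt}{t^2}<6 .$$
The variables $\xi$ and $1/\xi$ have the same law. The Cauchy–Schwarz inequality then gives $\mathbb E[\xi_j/\xi_i]\le6$ for all $i,j$, with no need for independence.

If $i\notin\mathcal H$, then $w_i\le s^{-1}\sum_jw_j$. Consequently,
$$\mathbb E\sum_{i\notin\mathcal H}r_i^2=\mathbb E\sum_{i\notin\mathcal H}\frac{r_iw_i}{\xi_i}\le\frac1s\sum_{i,j}r_ir_j\,\mathbb E\frac{\xi_j}{\xi_i}\le\frac6s\|B\|_{\ell_1}^2 .$$
Given $\mathcal H$, Theorem 3.1 shows that the estimate is unbiased with variance at most $9s^{-2}\sum_{i\notin\mathcal H}r_i^2$. Taking expectations finishes the proof. ∎

**Corollary 3.4.** *For the matrices in Lemma 2.1, Algorithm 2 with $s=\lceil(30/\epsilon)^{2/3}\rceil$ has relative accuracy $\epsilon$.*

*Proof.* By Lemma 2.1 and Theorem 3.3, the standard deviation is at most $15s^{-3/2}\operatorname{tr}(B)\le\frac\epsilon2\operatorname{tr}(B)$. Apply Chebyshev's inequality. ∎

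The corollary applies to every Bernstein function of a symmetric $M$-matrix, and to $F(\rho)$. No orthogonalization is needed, and the work outside the products is $O(ns)$.

**Remark 3.5.** Hutch++ and XTrace with Gaussian vectors cannot benefit from the sign pattern. The law of their error depends only on the eigenvalues. Every positive spectrum is that of a diagonal matrix, which is both an $M$-matrix and the inverse of one.

## 4. Trace estimation for inverse $M$-matrices

Let $B=A^{-1}$, where $A$ is a nonsingular symmetric $M$-matrix. We assume that only products with $B$ are available. The ratio $\|B\|_{\ell_1}/\operatorname{tr}(B)$ can now be close to $n$, so Theorem 3.3 is not enough.

For a diagonal matrix $\Lambda\ge0$, put $B_\Lambda=(A+\Lambda)^{-1}$. Since $A+\Lambda$ is an $M$-matrix, $B_\Lambda\ge0$. Moreover, $0\preceq B_\Lambda\preceq B$. We shall see that a shift with about $\lambda$ nonzero entries can reduce the norm to about $\operatorname{tr}(B)/\lambda$. Such a shift acts like a low-rank deflation, and it also preserves nonnegativity.

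Until the proof of Theorem 4.4 we assume that $\operatorname{tr}(B)\le1$. Put
$$N=\lceil\epsilon^{-2/3}\rceil,\qquad R=\lceil\log_2n\rceil,\qquad J=\min\{j\ge0:2^jN\ge\epsilon^{-2}\},$$
$$\delta=\frac1{60(J+1)(R+1)},\qquad\eta=(\epsilon/n)^{C_0},$$
where $C_0$ is a sufficiently large absolute constant. Thus $R$, $J$, $1/\delta$ and $\log(1/\eta)$ are all $\widetilde O(1)$. We may assume that $n>2N+1$, since otherwise the diagonal can be computed directly.

### 4.1. Products with shifted inverses

We use the following result of Frangella, Tropp and Udell [10, Lemma 2.1 and Corollary 2.3]. Let $C\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The Nyström approximation $\widehat C$ built from $2p-1$ Gaussian vectors, with $p\ge3$, satisfies $0\preceq\widehat C\preceq C$ and
$$\mathbb E\|C-\widehat C\|_2\le3\lambda_p+\frac{4e^2}{p}\sum_{j\ge p}\lambda_j\le\frac{33}{p}\operatorname{tr}(C).\tag{4.1}$$

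**Lemma 4.1.** *Suppose that $\operatorname{tr}(\Lambda B)\le\kappa$ for a known $\kappa\ge N$. A setup with $2N+1$ products defines a symmetric matrix $\widetilde B_\Lambda$ that can be applied with $\widetilde O(\sqrt{\kappa/N})$ products. With probability at least $1-\delta$, it satisfies $\|\widetilde B_\Lambda-B_\Lambda\|_2\le\eta$.*

*Proof.* Let $C=\Lambda^{1/2}B\Lambda^{1/2}$. The Woodbury identity gives
$$B_\Lambda=B-B\Lambda^{1/2}(I+C)^{-1}\Lambda^{1/2}B .$$
Take $p=N+1$ in (4.1) and put $P=I+\widehat C$. By Markov's inequality, with probability at least $1-\delta$,
$$P\preceq I+C\preceq\Big(1+\frac{33\kappa}{\delta N}\Big)P.$$
Define $\widetilde B_\Lambda$ by replacing $(I+C)^{-1}$ with its approximation from Section 2.2. This has the stated cost. By (2.2), the difference $\widetilde B_\Lambda-B_\Lambda$ lies between $-\eta(B-B_\Lambda)$ and $\eta(B-B_\Lambda)$, and $\|B-B_\Lambda\|_2\le1$. ∎

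### 4.2. Sparse shifts

We sparsify the shift $\lambda I$ by repeatedly discarding half of its entries of small leverage. Repeated halving is a standard device in row sampling; see, for instance, [8].

**Lemma 4.2.** *Let $N\le\lambda\le2\epsilon^{-2}$. With $\widetilde O(N)$ products one can compute a diagonal $\Gamma\ge0$ such that, with probability at least $1-(3R+2)\delta$,*
$$A+\Gamma\succeq\frac\lambda2I,\qquad\|\Gamma\|_2\le2n\lambda,\qquad\operatorname{tr}(\Gamma B)\le\frac\lambda\delta,\qquad\operatorname{rank}\Gamma=\widetilde O(\lambda).$$

*Proof.* Put $\gamma=1/(24R^2\log(n/\delta))$. Start from $\Gamma=\lambda I$ and perform $R$ rounds of the following steps.

1. Estimate the diagonal entries $\ell_i$ of $T=\Gamma^{1/2}B_\Gamma\Gamma^{1/2}$ to within $\gamma$.
2. Call $i$ *light* if its estimate is at most $2\gamma$.
3. Draw fresh uniform signs $\tau_1,\dots,\tau_n$, and multiply $\Gamma_{ii}$ by $1+\tau_i$ for every light $i$.

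The entries of $\Gamma$ never exceed $2^R\lambda\le2n\lambda$. The successive values of $\operatorname{tr}(\Gamma B)$ form a nonnegative martingale with initial value at most $\lambda$. By the maximal inequality, all of them are at most $\lambda/\delta$, except with probability $\delta$. In each round we therefore apply Lemma 4.1 with $\kappa=\lambda/\delta$.

For step 1 we use the diagonal estimator of [3], which averages $x_i[T\mathbf x]_i$ over $m$ random sign vectors $\mathbf x$. Since $0\preceq T\preceq I$, every row of $T$ has Euclidean norm at most $1$. By Hoeffding's inequality, the error in entry $i$ exceeds $\gamma/2$ with probability at most $2e^{-m\gamma^2/8}$. With $m=\lceil8\gamma^{-2}\log(2n/\delta)\rceil$, all errors are at most $\gamma/2$, except with probability $\delta$.

Using $\widetilde B_\Gamma$ in place of $B_\Gamma$ changes each estimate by at most $2n^{3/2}\lambda\eta\le\gamma/2$. As $m=\widetilde O(1)$ and $\sqrt{\lambda/N}\le2N$, a round costs $\widetilde O(N)$ products.

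Consider a round in which the estimates are accurate. Light indices then have $\ell_i\le3\gamma$, and the others have $\ell_i>\gamma$. Put
$$X_i=\Gamma_{ii}\,B_\Gamma^{1/2}\mathbf e_i\mathbf e_i^TB_\Gamma^{1/2}.$$
We have $X_i^2=\ell_iX_i$ and $\sum_iX_i\preceq I$, so $\sum_{i\text{ light}}X_i^2\preceq3\gamma I$. For fixed symmetric matrices of order $n$, [30, Theorem 1.2] gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_i\tau_iX_i\Big)\le-t\Big)\le n\exp\Big(-\frac{t^2}{2\|\sum_iX_i^2\|_2}\Big).$$
Apply this to the light indices with $t=1/(2R)$. Except with probability $\delta$, the new shift $\Gamma'$ satisfies
$$A+\Gamma'\succeq\Big(1-\frac1{2R}\Big)(A+\Gamma).$$
After $R$ such rounds, $A+\Gamma\succeq\frac12(A+\lambda I)\succeq\frac\lambda2I$.

It remains to bound the rank. Since $\sum_i\ell_i\le\operatorname{tr}(\Gamma B)\le\lambda/\delta$, at most $\lambda/(\delta\gamma)$ indices fail to be light in any one round. An index that is light in every round survives only if its $R$ signs are all positive. The expected number of indices with $R$ positive signs is at most $1$, so there are at most $1/\delta$ of them, except with probability $\delta$. The final rank is thus at most $R\lambda/(\delta\gamma)+1/\delta=\widetilde O(\lambda)$.

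We have excluded three events in each round and two further events, each of probability at most $\delta$. ∎

### 4.3. The multilevel estimator

A nonnegative matrix with small powers is diagonally similar to a matrix with small row sums. Since Theorem 3.1 does not require symmetry, this gives the following estimate.

**Lemma 4.3.** *Let $M\ge0$ be of order $k$, with $\|M^h\|_\infty\le K\mu^h$ for all $h\ge0$, where $K\ge2$ and $\mu>0$ are known. Suppose that $\|\widetilde M-M\|_\infty\le\mu/(12K^2)$. Then $3s+\lceil\log_2K\rceil$ products with $\widetilde M$ give an unbiased estimate of $\operatorname{tr}(\widetilde M)$ with standard deviation at most $15\sqrt k\,\mu/s$.*

*Proof.* Let $L=\lceil\log_2K\rceil$, $Q=M/(2\mu)$ and $\mathbf u=\sum_{h=0}^{L-1}Q^h\mathbf 1$. Then $1\le u_i\le2K$, and
$$Q\mathbf u=\mathbf u-\mathbf 1+Q^L\mathbf 1\le\mathbf u .$$
Compute the corresponding vector $\tilde{\mathbf u}$ from $\widetilde Q=\widetilde M/(2\mu)$. We have $\|\widetilde Q-Q\|_\infty\le1/(24K^2)$ and $\sum_{h\ge0}\|Q^h\|_\infty\le2K$. Expanding the powers of $\widetilde Q$ and grouping the terms by the number of factors $\widetilde Q-Q$, we get
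$$\|\tilde{\mathbf u}-\mathbf u\|_\infty\le\sum_{m\ge1}\frac{(2K)^{m+1}}{(24K^2)^m}\le\frac13 .$$
Hence $\frac23\mathbf u\le\tilde{\mathbf u}\le\frac43\mathbf u$. With $U=\operatorname{diag}(\tilde{\mathbf u})$, every absolute row sum of $U^{-1}\widetilde MU$ is at most
$$2\big(2\mu+2K\|\widetilde M-M\|_\infty\big)\le5\mu.$$
Apply (3.2) to this matrix, which has the same trace as $\widetilde M$. ∎

**Theorem 4.4.** *Let $B$ be the inverse of a symmetric $M$-matrix of order $n$. Then $\operatorname{tr}(B)$ can be computed with relative accuracy $\epsilon$ from $\widetilde O(\epsilon^{-2/3})$ products with $B$. The bound does not depend on the condition number.*

*Proof.* Hutchinson's estimator with $160$ vectors has relative error at most $1/2$, except with probability $1/20$. After dividing $B$ by twice this estimate, we have $\frac13\le\operatorname{tr}(B)\le1$. It is now enough to achieve absolute error $\epsilon/3$.

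For $j=0,\dots,J$, let $\Gamma_j$ be the shift given by Lemma 4.2 for $\lambda_j=2^jN$. Put
$$\Lambda_j=\Gamma_0+\dots+\Gamma_j,\qquad B_j=B_{\Lambda_j},\qquad B_{-1}=B.$$
Construct $\widetilde B_j$ by Lemma 4.1 with $\kappa=2\lambda_j/\delta$, and let $\widetilde B_{-1}=B$. These constructions all succeed except with probability $(J+1)(3R+3)\delta=1/20$. We assume from now on that they do. If one of the rank bounds fails, the algorithm simply stops.

We have $\|B_j\|_2\le2/\lambda_j$, and a product with $\widetilde B_j$ costs $\widetilde O(\sqrt{\lambda_j/N})$ products with $B$.

Let $M_j$ be the principal submatrix of $\Gamma_jB_jB_{j-1}$ on the support of $\Gamma_j$. It is entrywise nonnegative and has order $k_j=\widetilde O(\lambda_j)$. The rows of $\Gamma_jB_jB_{j-1}$ outside this support vanish. The resolvent identity $B_{j-1}-B_j=B_{j-1}\Gamma_jB_j$ therefore gives $\operatorname{tr}(M_j)=\operatorname{tr}(B_{j-1}-B_j)$, and
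$$\operatorname{tr}(B)=\operatorname{tr}(M_0)+\sum_{j=1}^J\operatorname{tr}(M_j)+\operatorname{tr}(B_J).\tag{4.2}$$

Define $\widetilde M_j$ in the same way from $\Gamma_j\widetilde B_j\widetilde B_{j-1}$. Then $\|\widetilde M_j-M_j\|_2\le6n\lambda_j\eta$. For large $C_0$, replacing all the matrices in (4.2) by their approximations changes the sum by at most $\epsilon/6$. We estimate each resulting term without bias and with standard deviation at most $\epsilon'=\epsilon/(18(J+1))$.

*The first term.* We compute $\operatorname{tr}(\widetilde M_0)$ exactly. This takes $k_0=\widetilde O(N)$ products with $\widetilde M_0$, each of cost $\widetilde O(1)$.

*The middle terms.* Let $1\le j\le J$. The resolvent identity also gives, for $h\ge1$,
$$(\Gamma_jB_jB_{j-1})^h=\Gamma_jB_j\,(B_{j-1}-B_j)^{h-1}B_{j-1}.$$
Here $\|\Gamma_jB_j\|_2\le4n$ and $0\preceq B_{j-1}-B_j\preceq B_{j-1}\preceq(4/\lambda_j)I$. The matrix $M_j^h$ is a principal submatrix of this power. So Lemma 4.3 applies with $\mu=4/\lambda_j$ and $K=4n^{3/2}$, its condition on $\widetilde M_j$ being met for large $C_0$.

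The standard deviation is at most $\epsilon'$ if the number of colors is
$$s_j=\Big\lceil\frac{60\sqrt{k_j}}{\lambda_j\epsilon'}\Big\rceil=\widetilde O\Big(\frac1{\epsilon\sqrt{\lambda_j}}\Big),$$
where we used $\lambda_j\le2\epsilon^{-2}$. The cost of level $j$ is thus
$$\widetilde O\Big(\frac1{\epsilon\sqrt{\lambda_j}}\cdot\sqrt{\frac{\lambda_j}N}\Big)=\widetilde O\Big(\frac1{\epsilon\sqrt N}\Big)=\widetilde O(N).$$

*The last term.* We have $\|B_J\|_F^2\le\|B_J\|_2\operatorname{tr}(B)\le2\epsilon^2$, and hence $\|\widetilde B_J\|_F\le2\epsilon$. Hutchinson's estimator reaches standard deviation $\epsilon'$ with $\widetilde O(1)$ vectors. Each of them costs $\widetilde O(\sqrt{\lambda_J/N})=\widetilde O(N)$ products.

The total cost is $\widetilde O(N)$, and the total standard deviation is at most $\epsilon/18$. The random error exceeds $\epsilon/6$ with probability at most $1/9$. The overall failure probability is at most $\frac1{20}+\frac1{20}+\frac19<\frac14$. ∎

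**Remark 4.5.** Besides the products, the method takes $\widetilde O(nN^2)$ operations, spent on the preconditioners. The sign pattern of $A$ is used only to ensure that $M_j\ge0$. Theorem 6.3 shows that the nonnegativity of $B$ alone would not suffice.

## 5. Computation of the graph entropy

Corollary 3.4 counts products with $F(\rho)$, each of which requires an inner iteration. We now count products with $\rho$ itself.

Write $\rho=D-W$, where $D=\operatorname{diag}(\mathbf d)$, $W\ge0$, $W\mathbf 1=\mathbf d$ and $\mathbf 1^T\mathbf d=1$. We assume that the normalized degrees $\mathbf d$ are known. For $0\le\theta\le1$, define
$$\rho_\theta=(1-\theta)\rho+\theta D=D-(1-\theta)W .$$
This is a symmetric $M$-matrix with unit trace. Since $0\preceq\rho\preceq2D$, it satisfies
$$\rho_\theta\mathbf 1=\theta\mathbf d,\qquad\theta D\preceq\rho_\theta\preceq2D.\tag{5.1}$$

**Lemma 5.1.** *Let $0\le\theta'<\theta\le1$ and $E=F(\rho_\theta)-F(\rho_{\theta'})$. Then $E\ge0$ and*
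$$\|E\|_{\ell_1}\le\theta\log\frac{en}\theta,\qquad\|E\mathbf 1\|_2\le\theta\,\|\mathbf d\|_2\log\frac{en}\theta .$$

*Proof.* The entries of $I-\rho_\theta$ are nonnegative and nonincreasing in $\theta$. By (2.1), the entries of $F(\rho_\theta)$ are nondecreasing in $\theta$, so $E\ge0$. Moreover, $F(\rho_{\theta'})\mathbf 1\ge F(\rho)\mathbf 1=0$. Hence $0\le E\mathbf 1\le F(\rho_\theta)\mathbf 1$.

The concave function $F$ lies below its tangent at $\theta/n$, that is,
$$0\le F(x)\le\frac\theta n+x\log\frac n\theta,\qquad0\le x\le1 .$$
By the spectral theorem and (5.1),
$$\mathbf 1^TF(\rho_\theta)\mathbf 1\le\theta+\theta\log\frac n\theta,\qquad\|F(\rho_\theta)\mathbf 1\|_2\le\frac\theta{\sqrt n}+\theta\|\mathbf d\|_2\log\frac n\theta .$$
Both claims follow, since $\|\mathbf d\|_2\ge n^{-1/2}$. ∎

**Lemma 5.2.** *For $0<\theta\le1$ and $0<\eta\le1/2$, there is a matrix $\widetilde F_\theta$ with $\|\widetilde F_\theta-F(\rho_\theta)\|_2\le\eta$ that can be applied with $O(\theta^{-1/2}\log^3(1/\eta))$ products with $\rho$.*

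*Proof.* The integral representation in [4, Section 2.1], after the substitution $t=e^u$, reads
$$-x\log x=\int_{\mathbb R}\phi_x(u)\,du,\qquad\phi_x(u)=\frac{x(1-x)e^u}{(e^u+x)(e^u+1)},\qquad0\le x\le1 .$$
For $|\operatorname{Im}u|\le\pi/2$ and $y\ge0$ we have $|e^u+y|\ge\max(|e^u|,y)$. Thus $\phi_x$ is analytic in this strip, and $|\phi_x(u)|\le e^{-|\operatorname{Re}u|}$ there.

Suppose that a function is analytic and decays uniformly in $|\operatorname{Im}u|<a$, and that its modulus has integral at most $M$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$ [29, Theorem 5.1]. In our case this is $4/(e^{\pi^2/h}-1)$. Keeping only the nodes $jh$ with $|j|\le m$ adds at most $2e^{-mh}$.

Take $h=\pi^2/\log(1+16/\eta)$ and $m=\lceil h^{-1}\log(8/\eta)\rceil=O(\log^2(1/\eta))$. With $t_j=e^{jh}$, the matrix
$$\rho_\theta+\rho_\theta(I-\rho_\theta)\sum_{|j|\le m}\frac{h\,t_j}{1+t_j}\,(\rho_\theta+t_jI)^{-1}$$
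is then within $\eta/2$ of $F(\rho_\theta)$.

By (5.1), for every $t>0$,
$$\theta(D+tI)\preceq\rho_\theta+tI\preceq2(D+tI).$$
Replace each inverse by the approximation (2.2), with preconditioner $D+t_jI$ and tolerance $\eta'=\eta/(2h(2m+1))$. The $j$-th inverse changes by at most $\eta'/t_j$, so the whole expression changes by at most $\eta/2$. Each of the $2m+1$ approximations costs $O(\theta^{-1/2}\log(1/\eta))$ products. ∎

**Theorem 5.3.** *The von Neumann entropy of any weighted graph with $n$ nodes and known degrees can be computed with absolute accuracy $\epsilon$ from*
$$\widetilde O\Big(\min\Big\{\epsilon^{-2/3},\ \frac{\|\mathbf d\|_2}\epsilon+\epsilon^{-1/2}\Big\}\Big)$$
*products with $\rho$, with $O(n)$ further operations per product.*

*Proof.* Let $\theta_j=2^{-j}$, and let $J$ now be the least integer with $\theta_J\log(en/\theta_J)\le\epsilon/4$. Put $L=\log(en/\theta_J)$. Then $J\ge1$, both $J$ and $L$ are $\widetilde O(1)$, and $1/\theta_J=\widetilde O(1/\epsilon)$.

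With $E_j=F(\rho_{\theta_j})-F(\rho_{\theta_{j+1}})$, we have
$$S(\rho_{\theta_J})=-\sum_id_i\log d_i-\sum_{j=0}^{J-1}\operatorname{tr}(E_j).$$
Lemma 5.1 with $\theta'=0$ shows that $0\le S(\rho_{\theta_J})-S(\rho)\le\epsilon/4$.

Let $\widetilde E_j=\widetilde F_{\theta_j}-\widetilde F_{\theta_{j+1}}$, using Lemma 5.2 with $\eta=\theta_J/(2Jn^{5/2})$. Then $\|\widetilde E_j-E_j\|_{\ell_1}\le\theta_J/(J\sqrt n)$, so the sum of the traces changes by at most $\theta_J\le\epsilon/4$. By Lemma 5.1, $\|\widetilde E_j\|_{\ell_1}\le2\theta_jL$. Likewise, the vector of absolute row sums of $\widetilde E_j$ has Euclidean norm at most $2\theta_jL\|\mathbf d\|_2$.

It suffices to estimate the traces of the $\widetilde E_j$ independently, without bias, and each with standard deviation at most $\epsilon/(4\sqrt J)$. Indeed, the random error then exceeds $\epsilon/2$ with probability at most $1/4$.

By Theorem 3.3, Algorithm 2 achieves this with $s_j=\lceil(60\sqrt JL\,\theta_j/\epsilon)^{2/3}\rceil$. The number of products with $\rho$ is
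$$\widetilde O\Big(\sum_{j<J}s_j\theta_j^{-1/2}\Big)=\widetilde O\Big(\epsilon^{-2/3}\sum_{j<J}\theta_j^{1/6}+\theta_J^{-1/2}\Big)=\widetilde O(\epsilon^{-2/3}).$$
Alternatively, by (3.2), Algorithm 1 achieves it with $s_j=\lceil24\sqrt JL\,\theta_j\|\mathbf d\|_2/\epsilon\rceil$. The same sum is then $\widetilde O(\|\mathbf d\|_2/\epsilon+\epsilon^{-1/2})$. All remaining work consists of vector updates, diagonal solves and selection. ∎

**Remark 5.4.** If all degrees are within a constant factor of their mean, then $\|\mathbf d\|_2=O(n^{-1/2})$. Accuracy $1/n$ then costs $\widetilde O(\sqrt n)$ products, even on an expander. At this accuracy the bound for Hutch++ is no better than $n$ products, which is enough to read the whole diagonal.

## 6. Lower bounds

Let $\Pi$ be an orthogonal projector of rank $m$, and let $X$ have independent standard Gaussian entries. We call $G=\Pi(X+X^T)\Pi/\sqrt2$ a *GOE matrix* on the range of $\Pi$. In any orthonormal basis of that range, its entries on and above the diagonal are independent.

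We may assume that the vectors an algorithm multiplies by $G$ are orthonormal and lie in the range of $\Pi$. Indeed, the product is already known on $\ker\Pi$ and on the span of the earlier vectors, and a redundant vector can be replaced by a new one. The following conditioning argument is well known; see [28, 17].

**Lemma 6.1.** *Suppose that a deterministic algorithm performs $N<m$ such products. Let $H$ project onto the orthogonal complement of its vectors in the range of $\Pi$. Then $H$ and $G-HGH$ are determined by the answers. Conditionally on the answers, $HGH$ is a GOE matrix on the range of $H$.*

*Proof.* We use induction on $N$; the case $N=0$ is trivial. Given the previous answers, the next vector $\mathbf x$ is a fixed unit vector in the range of $H$, and the only new information is $HG\mathbf x$. Put $H'=H-\mathbf x\mathbf x^T$. In an orthonormal basis of the range of $H$ that begins with $\mathbf x$, this information is the first column of $HGH$. It determines $HGH-H'GH'$, and it is independent of the remaining block $H'GH'$. ∎

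Now take $\Pi=I-\mathbf 1\mathbf 1^T/k$ of order $k$. Put $g=4\sqrt{\log k}$ and consider the convex set
$$\mathcal K=\big\{G=G^T:\ G\mathbf 1=0,\ \|G\|_2\le3\sqrt k,\ \max_{i,j}|G_{ij}|\le g\big\}.$$
The entries of the GOE matrix have variance at most $2$, so the last condition fails with probability at most $2k^{-2}$. Also, $\|X+X^T\|_2/\sqrt{2k}$ tends to $2$ in probability [1, Theorem 2.1.22]. Hence $\mathbb P(G\in\mathcal K)\ge3/4$ for all large $k$.

**Lemma 6.2.** *Let $k$ be large and $\beta>0$. Suppose that a continuous function $\Phi:\mathcal K\to\mathbb R$ satisfies*
$$|\Phi(G+tH)-\Phi(G)|\ge\beta\,|t|\operatorname{rank}H$$
*whenever $H$ is an orthogonal projector and $G,\,G+tH\in\mathcal K$. Then any algorithm that computes $\Phi$ on $\mathcal K$ with absolute accuracy $\frac12\beta\sqrt{k-1}$ needs more than $(k-1)/2$ products with $G$.*

*Proof.* Suppose that $N\le(k-1)/2$ products suffice, and run the algorithm on the GOE matrix. With probability at least $9/16$, the matrix lies in $\mathcal K$ and the output is accurate. We can fix the random choices of the algorithm so that this remains true.

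Let $H$ be as in Lemma 6.1, with rank $h\ge(k-1)/2$. Write $G=G_0+tH$, where $t=\operatorname{tr}(HGH)/h$. Given the answers, $t$ is Gaussian with variance $2/h$. It is independent of the traceless part of $HGH$, and hence of $G_0$.

Condition on the answers and on $G_0$. The output is now fixed. By the hypothesis on $\Phi$, the values of $t$ for which $G\in\mathcal K$ and the output is accurate lie in an interval of length $\sqrt{k-1}/h$. The density of $t$ is at most $\sqrt h/(2\sqrt\pi)$. The probability of this interval is therefore at most $1/\sqrt{2\pi}<9/16$, a contradiction. ∎

**Theorem 6.3.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\epsilon$, all $n\ge1/\epsilon$, and all adaptive randomized algorithms.*

*(a) Relative accuracy $\epsilon$ for the trace of symmetric diagonally dominant matrices with nonnegative diagonal requires at least $c\,\epsilon^{-2/3}$ products.*

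*(b) Relative accuracy $\epsilon$ for the trace of weighted graph Laplacians, or of inverses of symmetric $M$-matrices, requires at least $c\,\epsilon^{-2/3}/\log^{1/3}(1/\epsilon)$ products.*

*(c) Absolute accuracy $\epsilon$ for the entropy of weighted graphs requires at least $c\,\epsilon^{-2/3}/\log^{1/3}(1/\epsilon)$ products with $\rho$, even when the degrees are known.*

*(d) Relative accuracy $\epsilon$ for the trace of positive semidefinite matrices with nonnegative entries requires at least $c/\epsilon$ products.*

*Proof.* In each case we build an instance from $G\in\mathcal K$, with $k$ large. Every matrix $B$ below has trace at most $2k$, and a product with it can be simulated by one product with $G$. By Lemma 6.2 with $\Phi=\operatorname{tr}(B)$, more than $(k-1)/2$ products are needed as soon as
$$2k\epsilon\le\tfrac12\beta\sqrt{k-1},\tag{6.1}$$
where $\beta$ is the coefficient of $G$ in $B$. We write $c'$ for a sufficiently small constant.

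(a) The absolute row sums of $G$ are at most $\sqrt k\,\|G\|_2\le3k$. Hence $B=I+G/(3k)$ is diagonally dominant with nonnegative diagonal. Condition (6.1) holds for $k=\lfloor c'\epsilon^{-2/3}\rfloor$.

(b) Put $E=G/(4gk)$. Then $E\mathbf 1=0$, $|E_{ij}|\le1/(4k)$ and $\|E\|_2\le3/(4g\sqrt k)\le1/4$. The matrix $B=\Pi+E$ has negative off-diagonal entries and zero row sums, so it is a graph Laplacian.

For the second class take the positive definite matrix $B=I+\mathbf 1\mathbf 1^T/k+E$. Its inverse is
$$B^{-1}=I-\frac{\mathbf 1\mathbf 1^T}{2k}-E+E^2(I+E)^{-1}.$$
The last term has norm at most $2\|E\|_2^2\le1/(4k)$. Thus the off-diagonal entries of $B^{-1}$ are nonpositive.

In both cases $\beta=1/(4gk)$, and (6.1) holds for $k=\lfloor c'\epsilon^{-2/3}/\log^{1/3}(1/\epsilon)\rfloor$.

(c) With the same $E$, let $Y=\frac12I+\frac1{2k}\mathbf 1\mathbf 1^T+E$. This matrix is symmetric and nonnegative, with unit row sums. Therefore
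$$\rho=\frac1{2k}\begin{bmatrix}I&-Y\\-Y&I\end{bmatrix}$$
is the density matrix of a bipartite graph whose degrees do not depend on $G$. Its eigenvalues are $(1\pm y)/(2k)$, where $y$ runs through the eigenvalues of $Y$. Hence
$$S(\rho)=\log(2k)-\frac1{2k}\operatorname{tr}\psi(Y),\qquad\psi(y)=(1+y)\log(1+y)+(1-y)\log(1-y).$$

The eigenvalue of $Y$ on $\mathbf 1$ is constant. On $\mathbf 1^\perp$ its eigenvalues lie in $[\frac14,\frac34]$, where $\psi'\ge\log\frac53>\frac12$. Along a segment $G+tH$ in $\mathcal K$, restricting all matrices to $\mathbf 1^\perp$, we find
$$-\frac{d}{dt}S(\rho)=\frac{\operatorname{tr}(\psi'(Y)H)}{8gk^2}\ge\frac{\operatorname{rank}H}{16gk^2}.$$
So Lemma 6.2 applies with $\beta=1/(16gk^2)$. For $k$ as in (b) we have $\epsilon\le\frac12\beta\sqrt{k-1}$. A product with $\rho$ can be simulated by two products with $G$, so more than $(k-1)/4$ products are needed.

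(d) The matrix $B=I+(g\mathbf 1\mathbf 1^T+G)/(3\sqrt k)$ is positive semidefinite and entrywise nonnegative. Condition (6.1) holds for $k=\lfloor c'/\epsilon\rfloor$.

Finally, we pad each instance to order $n$ with a zero block, or with the block $n^{-1}I$ in the case of inverse $M$-matrices. This preserves the classes and the bound $\operatorname{tr}(B)\le2k$. ∎

**Remark 6.4.** The power of $s$ in Theorem 3.1 is also optimal, even for algorithms that know the sparsity pattern. Let $B$ be block diagonal, with $n/(2N)$ independent GOE blocks of order $2N$. The induction in Lemma 6.1 applies to all blocks simultaneously. After $N$ products, the conditional variance of $\operatorname{tr}(B)$ is therefore $n$. By Hölder's inequality, the sum over $i$ in (3.1) has mean at most $n(2N)^q$. So in any bound of that form on the mean square error, the coefficient of the sum must be at least $(2N)^{-q}$.

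## 7. Conclusions

We have shown that the optimal exponent for trace estimation is $2/3$ for symmetric $M$-matrices and their inverses, whereas it is $1$ for general positive semidefinite matrices. The same exponent governs the total number of products with the Laplacian needed for the graph entropy. The methods need no distance-$d$ coloring, spectral gap or eigenvalue decay, so their guarantees are the same for small-world and large-world graphs.

The bounds match up to a constant for diagonally dominant matrices. For $M$-matrices a factor $\log^{1/3}(1/\epsilon)$ remains, and we do not know whether the dependence on $\log n$ in Theorems 4.4 and 5.3 can be removed. The lower bounds concern matrix-vector products and do not apply to algorithms that read individual entries. Our analysis is in exact arithmetic, and we have not tested the methods numerically. It also remains open whether the exponent $2/3$ holds for the relative approximation of the heat trace $\operatorname{tr}(e^{-t\mathcal L})$.
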